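\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\obj}{\mathrm{obj}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}
\newtheorem*{prop*}{Proposition}
\newtheorem*{cor*}{Corollary}

\title{Short proofs for wavelet phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waldspurger's method for recovering a signal from its scalogram is supported by two theorems. The first one replaces the modulus constraints with product constraints. The second one states that, for Cauchy wavelets, an objective function built on these products has no spurious critical point.

We give short, self-contained proofs of both, and of the proposition that links them. The first theorem reduces to one identity between exponentials, the proposition to a $2\times2$ determinant, and the second theorem to one Fourier coefficient. No holomorphic extension, rational function or limiting argument is needed.

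The second theorem is obtained with two scales instead of three, which is optimal.
\end{abstract}

\section{Introduction}

Audio signals are often analyzed and modified through their scalogram, the modulus of their wavelet transform. Going back to a sound then requires solving a \emph{phase retrieval problem}. This is usually done by non-convex iterations, in the tradition of \citep{gl}, and these may stop at a wrong signal.

Most theoretical works on the subject deal with uniqueness. For Cauchy wavelets, two scales determine a finite analytic signal, up to its mean and a global phase \citep[Theorem 2.6]{mw}. Other settings are studied in \citep{abw,fuhr}. On the algorithmic side, the holomorphic structure of the transform is exploited in \citep{w,hkpa}.

We are concerned with \citep{w}. Its Theorem IV.1 rewrites each modulus constraint by means of two auxiliary wavelets. This leads to an objective function in two parts. For Cauchy wavelets, its Proposition IV.4 describes the stable critical points of the first part, which form a manifold. Its Theorem IV.5 shows that, on this manifold, every critical point of a modified second part gives the right signal, up to an affine map. We know of no proofs of these statements other than the original ones.

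\medskip
In this article, we prove all three from the definitions. Two observations remove most of the work.
\begin{itemize}
\item To compare a critical point with the true signal, we subtract from it the multiple of the true signal that cancels one well-chosen frequency. A single Fourier coefficient then shows that the remainder is constant.
\item In the first part of the objective function, there is always a variable that occurs in one term only. Taking the residual of this term as a new coordinate detaches the term from all the others.
\end{itemize}
The same arguments give two small extensions: two scales are enough, and a version of the critical point theorem holds for every positive weight between the two parts of the objective function.

\medskip
Section \ref{s:def} fixes the notation. Section \ref{s:ref} proves the reformulation and states the results on critical points, whose proofs are in the appendices. Section \ref{s:comp} compares the arguments with earlier ones and says what is borrowed.

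\section{Definitions and assumptions\label{s:def}}

Signals are elements of $\C^N$. Their products, quotients and moduli are taken entrywise, and $\star$ is the circular convolution. We set $M=\lfloor N/2\rfloor$ and, for $k\in\Z$,
\begin{equation*}
e_k[n]=e^{2\pi ikn/N},\qquad \hat f[k]=\sum_{n=0}^{N-1}f[n]\,\overline{e_k[n]}.
\end{equation*}
Thus $e_le_m=e_{l+m}$ and $\overline{e_m}=e_{-m}$, and any $N$ consecutive $e_k$ form a basis of $\C^N$.

A signal $f$ is \emph{analytic} if $\hat f[k]=0$ for $M<k\leq N-1$. We denote by $\mathcal A$ the space of such signals. If $f\in\mathcal A$ and $\hat\phi[0]=0$, then
\begin{equation}\label{eq:exp}
f\star\phi=\frac1N\sum_{k=1}^{M}\hat f[k]\,\hat\phi[k]\,e_k.
\end{equation}

Given a mother wavelet $\psi$ and a dilation factor $a>1$, the wavelets $\psi_0,\dots,\psi_J$ are defined by $\hat\psi_j[k]=\hat\psi(a^jk)$ for $0\leq k\leq N-1$. As usual, a wavelet has zero mean: $\hat\psi(0)=0$. The scalogram of $f$ is the family $(|f\star\psi_j|)_{0\leq j\leq J}$.

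\section{Reformulation and critical points\label{s:ref}}

We first establish the reformulation, for arbitrary wavelets. We then specialize to Cauchy wavelets and describe the critical points.

\subsection{Auxiliary wavelets and reformulation}

For a fixed $0<r<1$, let $r_j=r^{a^j}$, and define the auxiliary wavelets by
\begin{equation*}
\hat\psi_j^{low}[k]=r_j^{k}\,\hat\psi_j[k],\qquad
\hat\psi_j^{high}[k]=r_j^{-k}\,\hat\psi_j[k],\qquad 0\leq k\leq N-1.
\end{equation*}
Let $K=\{M-N+1,\dots,M\}$.

\begin{thm}[Theorem IV.1 of \citep{w}]\label{thm:ref}
Let $0\leq j\leq J$ and $g_j\in(\R^+)^N$. Define $Q_j$ by $\hat Q_j[k]=r_j^k\,\widehat{g_j^2}[k]$ for $k\in K$. Then, for every $f\in\mathcal A$,
\begin{equation*}
|f\star\psi_j|=g_j\quad\iff\quad(f\star\psi_j^{low})\overline{(f\star\psi_j^{high})}=Q_j.
\end{equation*}
\end{thm}

\begin{proof}
Let $T$ be the invertible linear map given on the basis $(e_k)_{k\in K}$ by $Te_k=r_j^ke_k$, so that $Q_j=T(g_j^2)$. Write $f\star\psi_j=\sum_{l=1}^Mc_le_l$. For $1\leq l,m\leq M$ we have $l-m\in K$, hence
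\begin{equation}\label{eq:T}
(f\star\psi_j^{low})\overline{(f\star\psi_j^{high})}
=\sum_{l,m}c_l\overline{c_m}\,r_j^{\,l-m}e_{l-m}
=T\big(|f\star\psi_j|^2\big).
\end{equation}
This equals $T(g_j^2)$ if and only if $|f\star\psi_j|=g_j$.
\end{proof}

The zero mean of $\psi$ is used tacitly in \citep[Appendix A]{w}, where the sums start at frequency $1$. For odd $N$ it is not needed: then $K=\{-M,\dots,M\}$, and the proof allows $l,m$ to be $0$. For even $N$ it cannot be dropped: if $f\star\psi_j=e_0+e_M$, the coefficient of $e_M$ is $r_j^M+r_j^{-M}$ on the left of \eqref{eq:T} and $2r_j^M$ on the right.

\subsection{Objective functions for Cauchy wavelets}

From now on, we fix $p_1,p_2>0$ and take
\begin{equation*}
\hat\psi(x)=x^{p_1}e^{-p_2x}\quad(x\geq0),\qquad r=e^{-p_2\frac{a-1}{a+1}}.
\end{equation*}
With $\sigma=2p_2/(a+1)$, the auxiliary wavelets are
\begin{equation}\label{eq:cauchy}
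\hat\psi_j^{low}[k]=(a^jk)^{p_1}e^{-\sigma a^{j+1}k},\qquad
\hat\psi_j^{high}[k]=(a^jk)^{p_1}e^{-\sigma a^{j}k}.
\end{equation}
In particular, $\psi_{j+1}^{high}=a^{p_1}\psi_j^{low}$.

Let $f_{rec}\in\mathcal A$ be the signal to recover, and let $Q_j$ be computed from $g_j=|f_{rec}\star\psi_j|$. As in \citep{w}, we assume in all that follows that the signals
\begin{equation*}
u_j=f_{rec}\star\psi_j^{low},\qquad v_j=f_{rec}\star\psi_j^{high}\qquad(0\leq j\leq J)
\end{equation*}
have no zero entry. By Theorem \ref{thm:ref}, $Q_j=u_j\overline{v_j}$, so $Q_j$ has no zero entry either.

The unknowns are a signal $f\in\mathcal A$ and a family of signals $H=(h_j^{low},h_j^{high})_{0\leq j\leq J}$, which ranges over the vector space
\begin{equation*}
\mathcal V=\{H:\ h_{j+1}^{high}=a^{p_1}h_j^{low}\mbox{ for }0\leq j<J\}.
\end{equation*}
This space contains $(u_j,v_j)_j$. The two functions under study are
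\begin{align*}
\obj_1(H)&=\sum_{j=0}^J\big\|h_j^{low}\overline{h_j^{high}}-Q_j\big\|_2^2,\\
\obj_2(H,f)&=\sum_{J-j\text{ even}}\|f\star\psi_j^{low}-h_j^{low}\|_2^2
+\sum_{J-j\text{ odd}}\|f\star\psi_j^{high}-h_j^{high}\|_2^2.
\end{align*}

\subsection{Analysis of the critical points}

Derivatives are taken in the real sense. We call \emph{stable point} a critical point that is not a strict saddle, that is, one at which the Hessian is positive semidefinite. This notion does not depend on the choice of smooth local coordinates.

For $\gamma\in(\C-\{0\})^N$, let $H(\gamma)\in\mathcal V$ be given by
\begin{equation*}
(h_j^{low},h_j^{high})=
\begin{cases}
(\gamma u_j,\ v_j/\overline\gamma)&\mbox{if $J-j$ is even},\\
(u_j/\overline\gamma,\ \gamma v_j)&\mbox{if $J-j$ is odd}.
\end{cases}
\end{equation*}
These points form a real manifold $\mathcal C_1$, on which $\gamma=h_J^{low}/u_J$ is a global coordinate. The next two results are proven in Appendix \ref{app:main}.

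\begin{prop}[Proposition IV.4 of \citep{w}]\label{prop:stable}
The set of stable points of $\obj_1$ on $\mathcal V$ is $\mathcal C_1$.
\end{prop}

Minimizing $\obj_1$ thus leaves $\gamma$ undetermined, and the role of $\obj_2$ is to remove this freedom. For $J\geq2$, the following statement is Theorem IV.5 of \citep{w}.

\begin{thm}\label{thm:main}
Let $J\geq1$. If $(H,f)$ is a critical point of $\obj_2$ on $\mathcal C_1\times\mathcal A$, then
\begin{equation*}
f=\alpha f_{rec}+b\qquad\mbox{for some }\alpha\in\C-\{0\},\ b\in\C.
\end{equation*}
\end{thm}

The condition $J\geq1$ is optimal. Indeed, if $J=0$ and $N\geq4$, take $f_{rec}=e_1$, $f=e_2$ and $\gamma=(f\star\psi_0^{low})/u_0$. Then $\obj_2(H(\gamma),f)=0$, but the conclusion fails.

In \citep{w}, the problem on $\mathcal C_1\times\mathcal A$ arises as a limit, when the weight $\lambda$ of the second function tends to $0$. Away from zero entries, there is no need for $\lambda$ to be small, as we check in Appendix \ref{app:cor}.

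\begin{cor}\label{cor:lambda}
Let $J\geq1$ and $\lambda>0$. If $(H,f)$ is a critical point of $\obj_1+\lambda\,\obj_2$ on $\mathcal V\times\mathcal A$ and no $h_j^{high}$ has a zero entry, then $f=\alpha f_{rec}+b$ for some $\alpha\in\C-\{0\}$, $b\in\C$.
\end{cor}

\section{New versus earlier proofs\label{s:comp}}

\subsection{The critical point theorem}

The proof of Theorem \ref{thm:main} starts with a homogeneity argument showing that $\obj_2=0$. This step is taken from \citep{w}. The bulk of the original proof comes after it. There, $f$ and $f_{rec}$ are encoded by polynomials, which are evaluated on two circles. Interpolation shows that their quotient is invariant under a dilation of $\C$. The dilation is iterated, and the possible limits of the quotient are discussed. The uniqueness proof of \citep[Theorem 2.6]{mw} also iterates a dilation, and applies it to multiplicities of roots.

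We replace all this with the relation \eqref{eq:cross} and one of its coefficients. The gain comes from keeping the relation linear in the unknown, so that a multiple of $f_{rec}$ can be subtracted. The only feature of Cauchy wavelets used in this step is that two of the filters have an injective ratio in the Fourier domain. The ingredients are classical. Cross-multiplying to eliminate a common unknown factor is the cross-relation method of blind channel identification \citep{xltk}, and comparing leading coefficients is a routine way to constrain polynomial solutions of $q$-difference equations.

\subsection{The stable points}

The original proof of Proposition \ref{prop:stable} writes out the gradient equations and runs an induction that keeps track of $\gamma$ and of the parity of the scale. It needs two Hessian computations, one of them in a direction spread over all the scales already treated.

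We keep its idea that a vanishing factor produces a zero diagonal entry of the Hessian next to a non-zero mixed entry. Thanks to a change of variables, this has to be checked only once, in two real variables, and the gradient equations are never written.

At each sample, $\obj_1$ is a rank-one matrix completion problem whose graph is a path. See \citep{glm} for random observation patterns, and \citep{yzls} for patterns with spurious minima. Removing the leaves of a tree is a familiar device. It is used in \citep{fwbh}, for example, to study critical points of tensor factorizations under a full rank assumption.

\subsection{The reformulation}

Our proof of Theorem \ref{thm:ref} rests on the same cancellation $r_j^lr_j^{-m}=r_j^{l-m}$ as the original one. Here the simplification is only that the Laurent polynomials, the lemma relating them and the convolutions of Fourier transforms all turn out to be unnecessary.

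\section{Conclusion}

Both theorems of \citep{w} follow from the fact that the product of two zero-mean analytic signals, or of one with the conjugate of the other, can be expanded into exponentials without aliasing. Like the original analysis, ours concerns exact measurements and the modified function $\obj_2$. It does not cover the objective function used in the experiments of \citep{w}, which penalizes both auxiliary signals at every scale.

\appendices

\section{Proofs of Proposition \ref{prop:stable} and Theorem \ref{thm:main}\label{app:main}}

The two proofs are independent of each other. The first one uses the following elimination step.

\begin{lem}\label{lem:leaf}
Let $q\in\C-\{0\}$, let $\ell$ be a non-zero linear form on $\C^m$, and let $G:\C^m\to\R$ be smooth. If $(x,y)\in\C\times\C^m$ is a stable point of
\begin{equation*}
F(x,y)=\big|x\,\overline{\ell(y)}-q\big|^2+G(y),
\end{equation*}
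then $x\,\overline{\ell(y)}=q$ and $y$ is a stable point of $G$.
\end{lem}

\begin{proof}
Suppose that $\ell(y)=0$, and choose $z$ with $\ell(z)=1$. For real $s,t$,
\begin{equation*}
F(x+sq,\,y+tz)=|t(x+sq)-q|^2+G(y+tz).
\end{equation*}
At $s=t=0$, this function has $\partial_s^2=0$ and $\partial_s\partial_t=-2|q|^2$. Its Hessian therefore has a negative determinant, which contradicts stability.

So $\ell(y)\neq0$, and $w=x\,\overline{\ell(y)}-q$ can replace $x$ as a local coordinate. Then $F=|w|^2+G(y)$, and both claims follow.
\end{proof}

\begin{prop*}[\ref{prop:stable}]
The set of stable points of $\obj_1$ on $\mathcal V$ is $\mathcal C_1$.
\end{prop*}

\begin{proof}
Parametrize $\mathcal V$ by $x_{-1},\dots,x_J\in\C^N$, with $h_j^{low}=x_j$ and $h_j^{high}=a^{p_1}x_{j-1}$. Then
\begin{equation}\label{eq:chain}
\obj_1=\sum_{j=0}^J\sum_{n=0}^{N-1}\big|x_j[n]\,\overline{a^{p_1}x_{j-1}[n]}-Q_j[n]\big|^2.
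\end{equation}
List the terms by decreasing $j$. The variable $x_j[n]$ occurs in the term $(j,n)$ and in no later one. At a stable point, Lemma \ref{lem:leaf} thus removes the terms one after the other, and shows that each of them vanishes. Conversely, a zero of $\obj_1$ is a global minimum, hence a stable point.

It remains to list the zeros. Let $(x_j^*)$ be the coordinates of $(u_j,v_j)_j$, and write $x_j=\gamma_jx_j^*$. Since $Q_j=u_j\overline{v_j}$, we have $\obj_1=0$ if and only if $\gamma_j\overline{\gamma_{j-1}}=1$ for $0\leq j\leq J$. This means that $\gamma_J,\gamma_{J-1},\dots$ alternate between some $\gamma\in(\C-\{0\})^N$ and $1/\overline\gamma$, that is, $H=H(\gamma)$.
\end{proof}

\begin{thm*}[\ref{thm:main}]
Let $J\geq1$. If $(H,f)$ is a critical point of $\obj_2$ on $\mathcal C_1\times\mathcal A$, then $f=\alpha f_{rec}+b$ for some $\alpha\in\C-\{0\}$, $b\in\C$.
\end{thm*}

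\begin{proof}
Write $H=H(\gamma)$. Replacing $(\gamma,f)$ with $(t\gamma,tf)$, for $t>0$, multiplies $\obj_2$ by $t^2$. So $\obj_2$ vanishes at a critical point. With $\phi=\psi_J^{low}$ and $\chi=\psi_{J-1}^{high}$, its terms $j=J$ and $j=J-1$ give
\begin{equation}\label{eq:gain}
f\star\phi=\gamma\,(f_{rec}\star\phi),\qquad f\star\chi=\gamma\,(f_{rec}\star\chi).
\end{equation}
As $f_{rec}\star\phi$ and $f\star\phi$ are non-zero, neither $f_{rec}$ nor $f$ is constant.

Let $d\in\{1,\dots,M\}$ be the largest index with $\hat f_{rec}[d]\neq0$. Choose $\alpha$ so that $g=f-\alpha f_{rec}$ satisfies $\hat g[d]=0$. We have
\begin{equation}\label{eq:cross}
(g\star\phi)(f_{rec}\star\chi)=(g\star\chi)(f_{rec}\star\phi),
\end{equation}
because, by \eqref{eq:gain}, both sides equal $(\gamma-\alpha)(f_{rec}\star\phi)(f_{rec}\star\chi)$.

Suppose that $g$ is not constant, and let $m\in\{1,\dots,M\}$ be the largest index with $\hat g[m]\neq0$. Expand \eqref{eq:cross} by means of \eqref{eq:exp}. Only $e_2,\dots,e_{m+d}$ occur, and they are linearly independent since $m+d\leq N$. Comparing the coefficients of $e_{m+d}$ and dividing by $\hat g[m]\hat f_{rec}[d]/N^2$, we get
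\begin{equation*}
\hat\phi[m]\,\hat\chi[d]=\hat\chi[m]\,\hat\phi[d].
\end{equation*}
By \eqref{eq:cauchy}, the ratio $\hat\chi[k]/\hat\phi[k]=a^{-p_1}e^{\sigma(a^{J+1}-a^{J-1})k}$ is strictly increasing in $k\geq1$. So $m=d$, which contradicts $\hat g[d]=0$.

Hence $g$ is a constant $b$. Finally, $\alpha\neq0$ because $f$ is not constant.
\end{proof}

\section{Proof of Corollary \ref{cor:lambda}\label{app:cor}}

\begin{cor*}[\ref{cor:lambda}]
Let $J\geq1$ and $\lambda>0$. If $(H,f)$ is a critical point of $\obj_1+\lambda\,\obj_2$ on $\mathcal V\times\mathcal A$ and no $h_j^{high}$ has a zero entry, then $f=\alpha f_{rec}+b$ for some $\alpha\in\C-\{0\}$, $b\in\C$.
\end{cor*}

\begin{proof}
We use the coordinates of \eqref{eq:chain}. Multiply $f$ and the $x_j$ with $J-j$ even by $t>0$, and divide the other $x_j$ by $t$. This preserves $\obj_1$ and multiplies $\obj_2$ by $t^2$, so $\obj_2(H,f)=0$. The point $(H,f)$ is then a minimum of $\obj_2$, and consequently $H$ is critical for $\obj_1$.

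Consider the residuals $w_j=x_j\,\overline{a^{p_1}x_{j-1}}-Q_j$. The differential of $(x_{-1},x_0,\dots,x_J)\mapsto(x_{-1},w_0,\dots,w_J)$ is block triangular. Its diagonal blocks are the identity and the multiplications by $\overline{h_j^{high}}$, which are invertible. This map is thus a local change of coordinates, after which $\obj_1=\sum_j\|w_j\|_2^2$. Hence $\obj_1(H)=0$, and $H\in\mathcal C_1$ by Proposition \ref{prop:stable}. As $(H,f)$ minimizes $\obj_2$ on $\mathcal C_1\times\mathcal A$, Theorem \ref{thm:main} applies.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Alaifari et~al.(2020)]{abw}
R.~Alaifari, F.~Bartolucci, and M.~Wellershoff.
Phase retrieval of bandlimited functions for the wavelet transform.
arXiv:2009.05029, 2020.

\bibitem[F\"uhr(2026)]{fuhr}
H.~F\"uhr.
Phase retrieval for wavelet transforms in arbitrary dimensions.
arXiv:2612.03844, 2026.

\bibitem[Furman et~al.(2026)]{fwbh}
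Z.~Furman, S.~W\"aldchen, Y.~Bei, and L.~Hodgkinson.
Benign loss landscapes can coexist with worst-case hardness.
arXiv:2609.13057, 2026.

\bibitem[Ge et~al.(2016)]{glm}
R.~Ge, J.~D. Lee, and T.~Ma.
Matrix completion has no spurious local minimum.
arXiv:1605.07272, 2016.

\bibitem[Griffin and Lim(1984)]{gl}
D.~Griffin and J.~S. Lim.
Signal estimation from modified short-time Fourier transform.
\emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 32(2), 1984.

\bibitem[Holighaus et~al.(2019)]{hkpa}
N.~Holighaus, G.~Koliander, Z.~Pr\r{u}\v{s}a, and L.~D. Abreu.
Characterization of analytic wavelet transforms and a new phaseless reconstruction algorithm.
arXiv:1906.00738, 2019.

\bibitem[Mallat and Waldspurger(2015)]{mw}
S.~Mallat and I.~Waldspurger.
Phase retrieval for the Cauchy wavelet transform.
\emph{Journal of Fourier Analysis and Applications}, 21(6), 2015. arXiv:1404.1183.

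\bibitem[Waldspurger(2017)]{w}
I.~Waldspurger.
Phase retrieval for wavelet transforms.
\emph{IEEE Transactions on Information Theory}, 63(5), 2017. arXiv:1512.07024.

\bibitem[Xu et~al.(1995)]{xltk}
G.~Xu, H.~Liu, L.~Tong, and T.~Kailath.
A least-squares approach to blind channel identification.
\emph{IEEE Transactions on Signal Processing}, 43(12), 1995.

\bibitem[Yalcin et~al.(2021)]{yzls}
B.~Yalcin, H.~Zhang, J.~Lavaei, and S.~Sojoudi.
Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods.
arXiv:2110.10279, 2021.

\end{thebibliography}

\end{document}
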